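\documentclass[a4paper,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cI}{\mathcal I}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Three-Eighths Law for False Selections in\\ Distributed Stochastic Smoothing ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

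\begin{abstract}
Lasso-penalized quantile regression is used to select variables, so an algorithm for it should find the zeros of the solution. We ask whether the distributed stochastic smoothing alternating direction method of multipliers (DSS-ADMM) of Liang and Wu does so, and we determine exactly how often it fails. Consider any nondegenerate instance, fixed mini-batch sizes, and steps $\eta_k\asymp k^{-\nu}$ with $0<\nu<1$. Almost surely, every coefficient that vanishes at the solution is selected infinitely often, and the number of such rounds up to $K$ is asymptotic to an identified positive constant times $\sum_{k\le K}\eta_k^{3/8}$. For the standard schedule this count has order $K^{13/16}$. The cause is that the multipliers do not converge. They oscillate, and their limiting distribution is the stationary law of a reflected Ornstein--Uhlenbeck process that does not depend on the step schedule. The false coefficients have size $\eta_k^{5/8}$, which gives a sharp exponent for removing them by thresholding. They also make the known $O(\log K/\sqrt K)$ bound for the averaged iterate exact, including the logarithm, on every such instance. With one worker, the results describe classical stochastic ADMM.
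\end{abstract}

\noindent\textbf{Keywords:} Quantile regression; stochastic ADMM; support identification; reflected diffusion; ladder height

\section{Introduction}\label{sec:introduction}
Penalized quantile regression combines a robust loss \citep{koenker1978} with a penalty that sets coefficients to zero \citep{tibshirani1996}. For data divided among several sites, \citet{liangwu2026} proposed DSS-ADMM. Workers take mini-batch steps on a smoothed check loss, and a coordinator soft-thresholds their aggregate. Building on stochastic ADMM \citep{ouyang2013}, they proved an expected $O(\log K/\sqrt K)$ bound for a weighted average of the iterates. Their experiments also count the nonzero entries of the coordinator vector and report denser estimates for smaller batches. An objective bound says nothing about this count. We therefore ask: \emph{in how many rounds does the coordinator select the wrong variables?}

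Two kinds of answer are known for other methods. The first is that only finitely many mistakes occur. Under nondegeneracy conditions, this holds for deterministic ADMM \citep{liang2017}, variance-reduced proximal methods \citep{poon2018}, dual averaging \citep{duchi2021}, and the normal-map method of \citet{qiu2023}; \citet{lee2012} gave an earlier high-probability result for dual averaging. \citet{qin2025} showed that identification can survive a small persistent dual error, and applied this to proximal stochastic gradient descent with large batches. The second answer is that mistakes occur with nonvanishing probability, as in the example of \citet{duchi2021} for projected stochastic gradient descent. Neither answer describes DSS-ADMM.

Less is known about the individual iterates of stochastic ADMM. The closest work is that of \citet{zhou2020}, who derived a diffusion approximation for smooth regularizers as the ADMM penalty tends to infinity. In that regime the multiplier is a function of the primal variable. With a fixed penalty and the lasso, the multiplier has its own dynamics, and these determine the support. We are not aware of an earlier result on the frequency of support errors in this regime.

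Several ideas in our proof come from mechanics and probability. After rescaling, an inactive coordinate is a discrete version of the randomly forced elasto-perfectly-plastic oscillator \citep{karnopp1966,bensoussan2008}, for which \citet{bensoussan2012} developed a cycle decomposition. We remove its fast rotation by stochastic averaging \citep{khasminskii1968}. Following the energy as a Gaussian random walk, one step per period, is an idea from the Kramers escape problem \citep{melnikov1986}. Our task is to justify these reductions for the coupled, time-inhomogeneous algorithm, with enough precision to count rare rounds along a sample path.

There are three main results.
\begin{enumerate}
\item Each inactive coefficient is selected in $(\Gamma_j+o(1))\sum_{k\le K}(\varrho\eta_k)^{3/8}$ of the first $K$ rounds, almost surely. We identify the constant $\Gamma_j>0$.
\item The primal iterates converge almost surely, while the multipliers keep oscillating with an amplitude that the step schedule does not affect. We find their limiting law.
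\item Thresholding at $\eta_k^t$ recovers the support in finite time if $0<t<5/8$ and fails if $t>5/8$. We also obtain the exact asymptotic objective gap of the averaged iterate.
\end{enumerate}

The data, the smoothing parameter, and the ADMM penalty $\varrho$ are fixed throughout. A selection is called false when it disagrees with the minimizer of the smoothed problem, so the errors studied are computational. We assume neither strong convexity nor convergence or boundedness of the iterates, and the local Hessians may be singular.

As for notation, there are $M$ workers and $p$ coefficients. The matrix $J=\mathbf 1_M\otimes I_p$ copies a $p$-vector to all workers, and $\mathbf e_j$ is the $j$th unit vector of $\R^p$. For a real or complex stacked vector $v=(v_1,\ldots,v_M)$, we write $[v]=M^{-1}\sum_m v_m$ for the worker average and $[v]_j$ for its $j$th entry. The relation $\sim$ means that a ratio tends to one. Positive constants $c,C$ may change between occurrences.

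Section~\ref{sec:model} gives the model and assumptions, Section~\ref{sec:multiplier} describes the multipliers, and Section~\ref{sec:selection} states the selection results. Section~\ref{sec:conclusion} discusses their limits. The proofs are in Appendices~\ref{app:multiplier} and~\ref{app:selection}.

\section{Distributed lasso quantile regression}\label{sec:model}
\subsection{Model and updates}
Worker $m$ holds observations $(x_{mi},y_{mi})$, $i\le n_m$, and has weight $\alpha_m=n_m/\sum_l n_l$. For $\tau\in(0,1)$ and $\eps>0$, the smoothed check loss and the local loss are
\[
\rho_{\tau,\eps}(t)=\frac{|t|+(2\tau-1)t}{2}+\frac{\{(\eps-|t|)^+\}^2}{4\eps},
\qquad
f_{m,\eps}(\theta)=\frac1{n_m}\sum_{i=1}^{n_m}\rho_{\tau,\eps}(y_{mi}-x_{mi}^{\mathsf T}\theta).
\]
For $\beta=(\theta_1,\ldots,\theta_M)$ and $\lambda>0$, put
\[
f(\beta)=\sum_{m=1}^M\alpha_mf_{m,\eps}(\theta_m),\qquad F_\eps(z)=f(Jz)+\lambda\|z\|_1 .
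\]
The function $f$ is convex, and its gradient is bounded and $L_\eps$-Lipschitz for some $L_\eps$. At round $k$, worker $m$ draws a batch $\mathcal B_m^k$ of size $b_m$ and computes
\[
g_m^k=-\frac{\alpha_m}{b_m}\sum_{i\in\mathcal B_m^k}x_{mi}\rho_{\tau,\eps}'(y_{mi}-x_{mi}^{\mathsf T}\theta_m^k).
\]
Set $\gamma_k=(\eta_{k+1}^{-1}+\varrho)^{-1}$. In stacked form, DSS-ADMM starts from zero and iterates
\begin{equation}
\begin{aligned}
\beta^{k+1}&=\beta^k-\gamma_k\{g^k+\varrho(u^k+\beta^k-Jz^k)\},\\
z^{k+1}&=\prox_{\lambda\|\cdot\|_1/(M\varrho)}([\beta^{k+1}+u^k]),\\
u^{k+1}&=u^k+\beta^{k+1}-Jz^{k+1}.
\end{aligned}
\label{eq:algorithm}
\end{equation}
Thus $[u^{k+1}]_j$ is obtained by clipping $[u^k]_j+[\beta^{k+1}]_j$ to the interval with endpoints $\pm\lambda/(M\varrho)$, and $z_j^{k+1}$ is the amount clipped off.

\begin{assumption}[Sampling and steps]\label{ass:steps}
The batches are uniform subsets of fixed sizes, independent across workers and rounds. The steps are $\eta_k=(c_*+k^\nu/\eta_*)^{-1}$, with $c_*\ge0$, $\eta_*>0$, and $0<\nu<1$.
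\end{assumption}
The schedules in the main theorem and in the experiments of \citet{liangwu2026} have this form with $\nu=1/2$.

\subsection{Nondegenerate solutions}
Let $z^\star$ minimize $F_\eps$, with value $F_\eps^\star$, support $S$, and zero set $\cI$. Define
\[
\beta^\star=Jz^\star,\qquad u^\star=-\nabla f(\beta^\star)/\varrho,\qquad
\chi_j=M\varrho[u^\star]_j,\qquad \delta_j=\lambda-|\chi_j|.
\]
Let $\xi^k=g^k-\nabla f(\beta^k)$, and let $\xi_\star^k$ be the gradient error of the same batches at $\beta^\star$. The vectors $\xi_\star^k$ are independent and identically distributed, with covariance matrix $\Sigma$. Both errors are bounded, and $\|\xi^k-\xi_\star^k\|\le C\|\beta^k-\beta^\star\|$. Write $\sigma_j^2$ for the variance of $M[\xi_\star^k]_j$, the total error in the $j$th partial derivative.

\begin{assumption}[Nondegeneracy]\label{ass:nondegenerate}
The minimizer $z^\star$ is unique, and no residual $y_{mi}-x_{mi}^{\mathsf T}z^\star$ equals $\pm\eps$. The set $\cI$ is nonempty, and $0<|\chi_j|<\lambda$ and $\sigma_j>0$ for every $j\in\cI$.
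\end{assumption}
The inequality $|\chi_j|<\lambda$ is strict complementarity. The condition $\chi_j\ne0$ excludes a tie between the two clipping endpoints. Under this assumption $f$ is quadratic near $\beta^\star$, with Hessian $H\succeq0$, and for small $y\in\R^p$,
\begin{equation}
F_\eps(z^\star+y)-F_\eps^\star=\tfrac12y^{\mathsf T}J^{\mathsf T}HJy+\sum_{j\in\cI}(\lambda|y_j|-\chi_jy_j).
\label{eq:expansion}
\end{equation}
Uniqueness forces the $S\times S$ block of $J^{\mathsf T}HJ$ to be positive definite. Hence $F_\eps$ grows quadratically near $z^\star$, and convexity gives
\begin{equation}
F_\eps(z)-F_\eps^\star\ge c\min\{\|z-z^\star\|,\|z-z^\star\|^2\},\qquad z\in\R^p.
\label{eq:growth}
\end{equation}

\section{Limiting behavior of the multipliers}\label{sec:multiplier}
\subsection{A reflected Ornstein--Uhlenbeck process}
Let $\Pi$ be the orthogonal projection onto $\mathcal E=\{v\in\R^{Mp}:[v]_j=0\text{ for }j\in S\}$. Define
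\[
A=\varrho I+\Pi H\Pi,\qquad a_j=\frac{\delta_j}{M\varrho},\qquad
\mathcal D=\{Y\in\mathcal E+i\mathcal E:\ |[Y]_j|\le a_j\text{ for }j\in\cI\}.
\]
We regard $\mathcal E+i\mathcal E$ as a real Euclidean space. The set $\mathcal D$ is a product of discs and a linear space, and zero is an interior point. Let $\mathsf B$ have real and imaginary parts that are independent Brownian motions with covariance $\Pi\Sigma\Pi/(2\varrho)$. Consider
\begin{equation}
dY=-\tfrac12AY\,dt+d\mathsf B-\sum_{j\in\cI}J\mathbf e_j\frac{[Y]_j}{a_j}\,dL_j,\qquad Y(t)\in\mathcal D,
\label{eq:sde}
\end{equation}
where $L_j(0)=0$, and $L_j$ is continuous, nondecreasing, and increases only when $|[Y]_j|=a_j$. This is an equation with Lipschitz coefficients and normal reflection in a convex set, so it has a unique strong solution \citep{tanaka1979}.

\begin{proposition}[Stationary reflection rate]\label{prop:rate}
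Equation~\eqref{eq:sde} has a unique stationary law $\mu_\infty$, which is invariant under multiplication by $e^{i\varphi}$ for every real $\varphi$. In stationarity, $\ell_j:=\E L_j(1)$ is positive and satisfies
\begin{equation}
2a_j\ell_j=\frac{\sigma_j^2}{M^2\varrho}-\int\Phi_j\,d\mu_\infty,\qquad
\Phi_j(Y)=\re\bigl(\overline{[Y]_j}\,[AY]_j\bigr).
\label{eq:balance}
\end{equation}
If $J\mathbf e_j$ is an eigenvector of $A$ with eigenvalue $\varrho r$, then
\begin{equation}
M\ell_j=\frac{r\delta_j}{2\{\exp(r\delta_j^2/\sigma_j^2)-1\}}.
\label{eq:closed}
\end{equation}
\end{proposition}

\subsection{Primal convergence and dual oscillation}
\begin{theorem}[Limit of the iterates]\label{thm:multiplier}
Under Assumptions~\ref{ass:steps} and~\ref{ass:nondegenerate}, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Almost surely, $\|\beta^k-\beta^\star\|+\|z^k-z^\star\|=O(\sqrt{\eta_k\log k})$.
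\item The vector $u^k-u^\star+i(\beta^k-Jz^k)/\sqrt{\varrho\eta_k}$ converges in distribution to $\mu_\infty$.
\item Almost surely, for every $j\in\cI$, the set of cluster points of $M\varrho[u^k]_j$ is $[\chi_j-\delta_j,\chi_j+\delta_j]$, and
\begin{equation}
\sum_{k=1}^K|z_j^k|\sim\ell_j\sum_{k=1}^K\eta_k .
\label{eq:mass}
\end{equation}
\end{enumerate}
\end{theorem}
The law $\mu_\infty$ involves none of $c_*$, $\eta_*$, and $\nu$. A smaller primal step reduces the noise entering the multiplier and the damping acting on it in the same proportion.

\section{Support-selection theory}\label{sec:selection}
Let $N_j(K)=\#\{k\le K:z_j^k\ne0\}$. Let $\Lambda$ be the first positive value of a random walk with standard normal increments, and define the universal constant $\kappa=\E\sqrt\Lambda$.

\begin{theorem}[Three-eighths law]\label{thm:main}
Under Assumptions~\ref{ass:steps} and~\ref{ass:nondegenerate}, almost surely, for every $j\in\cI$,
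\begin{equation}
N_j(K)\sim\Gamma_j\sum_{k=1}^K(\varrho\eta_k)^{3/8},\qquad
\Gamma_j=\frac{2\kappa}{\pi^{1/4}}\,\frac{M\ell_j}{\sqrt{\delta_j\sigma_j}}>0 .
\label{eq:main}
\end{equation}
The number of rounds $k\le K$ with $\supp z^k\ne S$ is therefore of exact order $K^{1-3\nu/8}$, although $\mathbb P(\supp z^k=S)\to1$. For $\nu=1/2$,
\[
N_j(K)\sim\tfrac{16}{13}\,\Gamma_j(\varrho\eta_*)^{3/8}K^{13/16}.
\]
\end{theorem}
The theorem requires only $\sigma_j>0$. Finite identification thus fails even when every possible gradient error is much smaller than the margin $\delta_j$, because the oscillation accumulates small errors over many rounds.

\begin{remark}[Origin of the exponent]
The following informal count is made rigorous in Appendix~\ref{app:selection}. The multiplier and the rescaled consensus residual rotate by an angle $\omega\approx\sqrt{\varrho\eta_k}$ per round. During one turn, noise changes the squared amplitude by about $\omega^{1/2}$. Clipping removes any excess, so only a fraction $\omega^{1/2}$ of the turns reach the endpoint. Such a turn arrives with speed $\omega^{1/4}$ and stays for a fraction $\omega^{1/4}$ of a period. The product is $\omega^{3/4}\approx(\varrho\eta_k)^{3/8}$.
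\end{remark}

The proof also determines how large the false coefficients are.

\begin{proposition}[Sharp thresholding exponent]\label{prop:threshold}
Under the same assumptions, almost surely, $\{j:|z_j^k|>\eta_k^t\}=S$ for all large $k$ if $0<t<5/8$. If $t>5/8$, every $j\in\cI$ belongs to this set infinitely often.
\end{proposition}

\citet{liangwu2026} proved $\E F_\eps(\bar z^K)-F_\eps^\star=O(\log K/\sqrt K)$ for $\bar z^K=\sum_{k=1}^K\eta_kz^k/\sum_{k=1}^K\eta_k$. The false coefficients eventually have a fixed sign, so they do not cancel in this average.

\begin{proposition}[Exact rate of the averaged iterate]\label{prop:average}
Under the same assumptions with $\nu=1/2$, almost surely,
\[
\bar z_j^K\sim\sign(\chi_j)\frac{\eta_*\ell_j}{2}\frac{\log K}{\sqrt K}\quad(j\in\cI),\qquad
F_\eps(\bar z^K)-F_\eps^\star\sim\frac{\eta_*}{2}\Bigl(\sum_{j\in\cI}\delta_j\ell_j\Bigr)\frac{\log K}{\sqrt K}.
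\]
\end{proposition}
In particular, $\bar z^K$ eventually has no zero entries. By Fatou's lemma, the order of the expected bound cannot be improved on any instance satisfying Assumption~\ref{ass:nondegenerate}.

\section{Discussion and conclusion}\label{sec:conclusion}
DSS-ADMM reports the correct support in a proportion of rounds that tends to one, but it never does so permanently. The rare errors account for the entire leading term in the objective gap of the averaged iterate. In practice, the results support reading the selected variables from the last iterate with a threshold such as $\sqrt{\eta_k}$. They also show that a stopping rule should not wait for the multipliers to settle.

The proofs use only that the sample losses are convex, have bounded Lipschitz gradients, and are quadratic near the solution. They therefore cover Huber regression as well. For $M=1$, iteration~\eqref{eq:algorithm} is the stochastic ADMM of \citet{ouyang2013} applied to the lasso.

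The results are asymptotic, and we report no simulations. Formula~\eqref{eq:closed} shows that $\Gamma_j$ can be exponentially small in $\delta_j^2/\sigma_j^2$, so a coefficient with a wide margin may show no late selections in a run of practical length. Growing dimension, the endpoint $\nu=1$, and nonconvex penalties are not covered.

\appendix
\section{Proofs for the multiplier results}\label{app:multiplier}
Let $\mathcal F_k$ be the history before sampling at round $k$, and put
\[
\omega_k=\sqrt{\varrho\gamma_k},\qquad \Theta_k=\sum_{l<k}\omega_l,\qquad t_k=\sum_{l<k}\gamma_l .
\]
Then $\gamma_k\sim\eta_k$, $\omega_{k+1}/\omega_k=1+O(1/k)$, and $1/k=O(k^{\nu-1}\omega_k^2)$. We write $x_k=\tO(y_k)$ if, almost surely, for every $\iota>0$ we have $\|x_k\|\le k^\iota y_k$ for all large $k$. The bound is uniform over any auxiliary indices in their stated ranges. Pathwise statements are understood to hold almost surely for large $k$.

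We repeatedly use the following fact. Suppose that $\mu_k$ is $\mathcal F_{k+1}$-measurable, has conditional mean zero given $\mathcal F_k$, and is bounded in norm by an $\mathcal F_k$-measurable variable that is $\tO(\omega_k^b)$. Then
\begin{equation}
\sum_{l=k}^{k+n-1}\mu_l=\tO(\omega_k^b\sqrt n),\qquad 1\le n\le k.
\label{eq:noise}
\end{equation}
Indeed, replace $\mu_l$ by zero when its bound exceeds $l^\iota\omega_l^b$. This changes finitely many terms. Azuma's inequality, a union bound over $n$, and the Borel--Cantelli lemma then give \eqref{eq:noise}.

\subsection{Proof of Proposition~\ref{prop:rate}}
The normal cone of $\mathcal D$ is monotone and $A\succeq\varrho I$. Hence the distance between two solutions driven by the same $\mathsf B$ contracts by the factor $e^{-\varrho t/2}$. Since $0\in\mathcal D$, It\^o's formula bounds all moments uniformly in time. There is thus a unique stationary law, it attracts every solution, and it has all moments. The equation is invariant in law under rotations, so $\mu_\infty$ is too. Applying It\^o's formula to $|[Y]_j|^2$ gives \eqref{eq:balance}.

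Suppose that $\ell_j=0$, so that $L_j\equiv0$ in stationarity. The component $J[Y]$ is bounded, and $Y-J[Y]$ has no reflection term. Gronwall's inequality therefore bounds $\sup_{s\le t}\|Y(s)\|$ by $C(1+\|Y(0)\|+\sup_{s\le t}\|\mathsf B(s)\|)$ for $t\le1$. The equation for $[Y]_j$ gives, almost surely,
\[
|[\mathsf B(t)]_j|\le2a_j+Ct\Bigl(1+\|Y(0)\|+\sup_{s\le t}\|\mathsf B(s)\|\Bigr).
\]
Since $\sigma_j>0$, the range of $\Pi\Sigma\Pi$ contains a vector $y$ with $[y]_j=1$. Choose $t$ with $Ct\|y\|<1/2$. For every $R$, with positive probability and independently of $Y(0)$, the path $\mathsf B$ stays within distance one of $s\mapsto Rsy/t$ on $[0,t]$. For large $R$ this contradicts the display.

In the eigenvector case, $[Y]_j$ is an autonomous reflected process in a disc. Its stationary density is proportional to $\exp(-q|y|^2/a_j^2)$, where $q=r\delta_j^2/\sigma_j^2$. Thus $q|[Y]_j|^2/a_j^2$ is a standard exponential variable conditioned to lie in $[0,q]$, with mean $1-q/(e^q-1)$. Substitution in \eqref{eq:balance} gives \eqref{eq:closed}. \qed

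\subsection{Global convergence}
Set
\[
h^k=\beta^k-\beta^\star,\quad v^k=u^k-u^\star,\quad d^k=J(z^k-z^\star),\quad r^k=h^k-d^k=v^k-v^{k-1},
\]
and $G^k=\nabla f(\beta^k)-\nabla f(\beta^\star)$. The primal update becomes
\begin{equation}
h^{k+1}=h^k-\gamma_k\{G^k+\xi^k+\varrho(v^k+r^k)\}.
\label{eq:primal}
\end{equation}

\begin{lemma}[Pathwise bounds]\label{lem:global}
Almost surely, $\|h^k\|+\|d^k\|=O(\sqrt{\gamma_k\log k})$ and $\|v^k\|=O(\sqrt{\log k})$. For all large $k$, we have $v^k\in\mathcal E$, $G^k=Hh^k$, and $S\subseteq\supp z^k$.
\end{lemma}
\begin{proof}
Let $V_k=\|h^k\|^2+\varrho\eta_{k+1}\|h^k+v^{k-1}\|^2$. Since $\gamma_k=(1-\varrho\gamma_k)\eta_{k+1}$,
\[
(1-\varrho\gamma_k)(\|h\|^2+\varrho\eta_{k+1}\|h+v\|^2)=\|h\|^2+\varrho\gamma_k(2\langle h,v\rangle+\|v\|^2).
\]
Evaluate the right side at $(h^{k+1},v^k)$ and at $(h^k,v^{k-1})$, and subtract. Using \eqref{eq:primal} and $\eta_{k+2}\le\eta_{k+1}$, we obtain
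\begin{align*}
V_{k+1}\le V_k-\eta_{k+1}\bigl\{&2\langle h^k,G^k+\xi^k\rangle+2\varrho\langle d^k,v^k\rangle+\varrho\|r^k\|^2\\
&+\varrho^2\gamma_k\|v^k\|^2-\gamma_k\|G^k+\xi^k+\varrho r^k\|^2\bigr\}.
\end{align*}
Let $\mathcal R(h)=f(\beta^\star+h)-f(\beta^\star)-\langle\nabla f(\beta^\star),h\rangle$. Convexity and smoothness give $\langle h^k,G^k\rangle\ge\mathcal R(h^k)\ge0$ and $\mathcal R(d^k)\le2\mathcal R(h^k)+L_\eps\|r^k\|^2$. Since $M\varrho[u^k]\in\lambda\partial\|z^k\|_1$, we also have
\[
\langle d^k,v^k\rangle\ge0,\qquad \mathcal R(d^k)+\varrho\langle d^k,v^k\rangle\ge F_\eps(z^k)-F_\eps^\star .
\]
Moreover, $h^k+v^{k-1}=d^k+v^k$, so $V_k\le C(\|d^k\|^2+\|r^k\|^2+\gamma_k\|v^k\|^2)$. Combining these facts with \eqref{eq:growth} and the boundedness of $G^k+\xi^k$ gives, beyond a deterministic index,
\[
V_{k+1}\le V_k-c\gamma_k\min(V_k,\sqrt{V_k})+C\gamma_k^2-2\eta_{k+1}\langle h^k,\xi^k\rangle .
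\]
Put $U_k=\sqrt{1+V_k}-1$ and $\bar U_k=\min(1,U_k)$. By concavity of the square root,
\begin{equation}
U_{k+1}\le U_k-c_0\gamma_k\bar U_k+C\gamma_k^2+\mu_k,\qquad |\mu_k|\le C\gamma_k\bar U_k^{1/2},
\label{eq:drift}
\end{equation}
where $c_0>0$ and $\mu_k$ is a martingale difference. Summation and Azuma's inequality show that $U_k=o(k\gamma_k)$ almost surely.

Fix a large $n$, and let $T$ be the first $k\ge n$ with $U_k>c_0k\gamma_k/4$. For $n\le k<T$ we have $U_k/k\le c_0\gamma_k\bar U_k/4$. Also $\gamma_{k+1}^{-1}\le(1+1/k)\gamma_k^{-1}$. For a sufficiently small $b>0$, Hoeffding's lemma and \eqref{eq:drift} therefore give
\[
\E[e^{bU_{k+1}/\gamma_{k+1}}\mid\mathcal F_k]\le e^{bU_k/\gamma_k-c\bar U_k+C\gamma_k}\le e^{bU_k/\gamma_k}+C'.
\]
The last step holds because $c\bar U_k<C\gamma_k$ forces $U_k=O(\gamma_k)$. Hence $\E[e^{bU_k/\gamma_k};k\le T]=O(k)$. By the Borel--Cantelli lemma, $bU_k\le3\gamma_k\log k$ eventually on $\{T=\infty\}$. The union of these events over $n$ has probability one. Thus $V_k=O(\gamma_k\log k)$, which bounds $h^k$ and $v^k$.

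For $j\in S$, the increments $[\beta^k]_j$ tend to $z_j^\star\ne0$. The clipped sequence $[u^k]_j$ therefore reaches the endpoint $[u^\star]_j$ and stays there, after which $z_j^k=[\beta^k]_j$. For $j\in\cI$, the clipped amount satisfies $|z_j^k|\le|[h^k]_j|$. The remaining claims follow.
\end{proof}
This proves Theorem~\ref{thm:multiplier}(i).

\subsection{Oscillator representation}
Define
\[
w^k=\frac{\Pi h^k}{\omega_k}-\frac{\omega_k}{2}\Pi v^k,\qquad \zeta^k=\Pi v^k+iw^k,\qquad Z^k=e^{i\Theta_k}\zeta^k,
\]
as well as $q^k=\Pi d^k=\sum_{j\in\cI}z_j^kJ\mathbf e_j$ and $\psi^k=\Pi H(I-\Pi)h^k/\omega_k$. Lemma~\ref{lem:global} gives $\zeta^k,\psi^k=\tO(1)$ and $q^k=\tO(\omega_k)$. With $\hat w=w^k-\omega_k\{r^k+\Pi(Hh^k+\xi^k)/\varrho\}$, equation~\eqref{eq:primal} implies $\Pi h^{k+1}/\omega_k=\hat w-\omega_kv^k/2$. Therefore
\[
v^{k+1}=(1-\omega_k^2/2)v^k+\omega_k\hat w-q^{k+1},\qquad
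w^{k+1}=\hat w-\omega_k(v^k+v^{k+1})/2+\tO(1/k).
\]
Substituting $r^k=\Pi h^k-q^k$ and comparing with the Taylor series of $e^{-i\omega_k}$ yields
\begin{equation}
\begin{aligned}
\zeta^{k+1}+q^{k+1}={}&e^{-i\omega_k}\{\zeta^k-i\omega_k\Pi\xi^k/\varrho-i\gamma_k(Aw^k+\psi^k)\}\\
&+O\{\omega_k(\|q^k\|+\|q^{k+1}\|)\}+\tO(\omega_k^3+1/k).
\end{aligned}
\label{eq:rotation}
\end{equation}

When one coordinate $j\in\cI$ is considered, we change its sign if necessary so that $\chi_j>0$, and abbreviate
\[
\zeta_k=v_k+iw_k=[\zeta^k]_j,\quad R_k=|\zeta_k|,\quad z_k=z_j^k,\quad \xi_k=[\xi_\star^k]_j/\varrho,\quad a=a_j .
\]
The variables $\xi_k$ are independent, bounded, and centered, with standard deviation $\varsigma=\sigma_j/(M\varrho)$. Let $\mathcal C$ be the projection of the complex plane onto the strip $-a'\le\re\zeta\le a$, where $a'=(\lambda+\chi_j)/(M\varrho)>a$. Clipping means that $\zeta_k=\mathcal C(\zeta_k+z_k)$. We call $k$ a \emph{contact} if $z_k\ne0$. From \eqref{eq:rotation},
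\begin{align}
\zeta_{k+1}+z_{k+1}&=e^{-i\omega_k}\zeta_k-i\omega_k\xi_k+\tO(\omega_k^2),\label{eq:scalar}\\
R_{k+1}^2+2v_{k+1}z_{k+1}&=R_k^2-2\omega_kw_k\xi_k+\tO(\omega_k^2).\label{eq:energy}
\end{align}

\begin{lemma}[Confinement]\label{lem:confine}
We have $R_k\le a+\tO(\omega_k^{1/2})$. At every sufficiently late contact,
\begin{equation}
v_k=a,\qquad w_k=\tO(\omega_k^{1/4}),\qquad 0<z_k\le\omega_kw_k+\tO(\omega_k^2).
\label{eq:contact}
\end{equation}
In particular, $q^k=\tO(\omega_k^{5/4})$. For each fixed $C$ and $|l-k|\le C/\omega_k$,
\begin{equation}
Z^l-Z^k=\tO(\omega_k^{1/2}),\qquad \psi^l-\psi^k=\tO(\omega_k^{1/2}).
\label{eq:slow}
\end{equation}
\end{lemma}
\begin{proof}
Fix a small $\iota>0$ and put $k_0=k-\lceil k^\iota/\omega_k\rceil$. Define the noiseless orbit by $\hat\zeta_{k_0}=\zeta_{k_0}$ and $\hat\zeta_{l+1}=\mathcal C(e^{-i\omega_l}\hat\zeta_l)$, and let $\Xi_l=\sum_{k_0\le s<l}\omega_s\xi_s$. The map $\mathcal C$ is nonexpansive and commutes with imaginary translations. By \eqref{eq:scalar}, the sequence $\zeta_l+i\Xi_l$ thus obeys the noiseless recursion up to an error $O(\omega_l|\Xi_l|)+\tO(\omega_l^2)$ per step. Summing these errors and using \eqref{eq:noise} gives $|\zeta_k-\hat\zeta_k|=\tO(k^{3\iota/2}\omega_k^{1/2})$.

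The modulus of $\hat\zeta_l$ is nonincreasing and at most $R_{k_0}=\tO(1)$. Suppose it stays above $a$ up to time $k$. If $\hat\zeta_l=v+iw$, the next point is $v+t\omega_lw+i(w-\omega_lv)+\tO(\omega_l^2)$ for some $t\in[0,1]$, and $t=1$ unless $|v|\ge a/2$. The argument therefore decreases by
\[
\omega_l\frac{v^2+tw^2}{v^2+w^2}+\tO(\omega_l^2)\in\Bigl[\frac{a^2\omega_l}{5R_{k_0}^2},\,2\omega_l\Bigr].
\]
The total decrease exceeds $2\pi$, so at some step the argument is within $\omega_{k_0}$ of a multiple of $2\pi$. There the modulus is at most $a/\cos\omega_{k_0}$. In all cases, then, $|\hat\zeta_k|\le a+O(\omega_k^2)$. Since $\iota$ is arbitrary, the bound on $R_k$ follows.

As $a'>a$, late contacts have $v_k=a$ and $z_k>0$, and then $w_k^2=R_k^2-a^2$. The real part of \eqref{eq:scalar}, together with $w_k-w_{k-1}=\tO(\omega_k)$, gives the last bound in \eqref{eq:contact}.

In an interval of $O(1/\omega_k)$ rounds, sum \eqref{eq:energy} from the round before the first contact to the last contact, where the modulus is at least $a$. This shows that $\sum z_l=\tO(\omega_k^{1/2})$ on the interval, for every $j\in\cI$. Multiplying \eqref{eq:rotation} by $e^{i\Theta_{k+1}}$ and summing now gives \eqref{eq:slow} for $Z$. For $\psi$, sum $(I-\Pi)(h^{l+1}-h^l)=-\gamma_l(I-\Pi)\xi^l+\tO(\omega_l^3)$ and apply \eqref{eq:noise}.
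\end{proof}

Suppose a sequence $y_l=\tO(1)$ varies slowly in the sense of \eqref{eq:slow}. Then, for $n\in\{\pm1,\pm2\}$,
\begin{equation}
\sum_{l=k}^{k'}\gamma_le^{in\Theta_l}y_l=\tO(\omega_k^{1/2}),\qquad 0\le k'-k\le C/\gamma_k .
\label{eq:averaging}
\end{equation}
To see this, divide the range into $O(1/\omega_k)$ blocks on which $\Theta$ advances by $2\pi+O(\omega_k)$. On each block, $\sum\omega_le^{in\Theta_l}=O(\omega_k)$ and $\omega_ly_l$ is constant up to $\tO(\omega_k^{3/2})$. Each block thus contributes $\tO(\omega_k^{3/2})$, and an incomplete block contributes $\tO(\omega_k)$.

\subsection{Proof of Theorem~\ref{thm:multiplier}(ii) and (iii)}
\paragraph{A comparison process.}
Let $B_k=I-\gamma_kA/2$ and $\mathsf n^k=-ie^{i\Theta_k}\omega_k\Pi\xi_\star^k/\varrho$. Start from zero at a deterministic index beyond which $\|B_k\|\le1-\varrho\gamma_k/2$, and define
\[
Y^{k+1}=\operatorname{proj}_{\mathcal D}(B_kY^k+\mathsf n^k)=B_kY^k+\mathsf n^k-\hat q^{k+1}.
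\]
The vector $\hat q^{k+1}$ is normal to $\mathcal D$ at $Y^{k+1}$, and $\mathcal D$ contains a ball about zero. Hence
\begin{equation}
\|Y^{k+1}\|^2+c\|\hat q^{k+1}\|\le\|B_kY^k+\mathsf n^k\|^2 .
\label{eq:projected}
\end{equation}
The $\mathsf n^k$ are independent, centered, and $O(\sqrt{\gamma_k})$. Taking powers gives $\E\|Y^{k+1}\|^{2s}\le(1-c\gamma_k)\E\|Y^k\|^{2s}+C_s\gamma_k$ for each integer $s\ge1$. All moments are therefore bounded, and $Y^k=\tO(1)$. Summing \eqref{eq:projected} and \eqref{eq:energy} shows that
\begin{equation}
\sum_{k\le l\le k+C/\gamma_k}(\|\hat q^l\|+\|q^l\|)=\tO(1).
\label{eq:variation}
\end{equation}

Put $\tilde q^k=e^{i\Theta_k}q^k$, and define $D^k$ by $Z^{k+1}=B_kZ^k+\mathsf n^k-\tilde q^{k+1}+D^k$. Since $2ie^{i\Theta_k}w^k=Z^k-e^{2i\Theta_k}\overline{Z^k}$, equation~\eqref{eq:rotation} gives
\[
D^k=\gamma_k\bigl(\tfrac12e^{2i\Theta_k}A\overline{Z^k}-ie^{i\Theta_k}\psi^k\bigr)-ie^{i\Theta_k}\omega_k\Pi(\xi^k-\xi_\star^k)/\varrho+\tO(\omega_k^{9/4}+1/k).
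\]
By \eqref{eq:noise} and \eqref{eq:averaging}, its partial sums over $O(1/\gamma_k)$ rounds are $O(k^{-c})$. Let $E^{k+1}=B_kE^k+D^k$, started from zero. Summation by parts on consecutive blocks of $\lceil1/\gamma_k\rceil$ rounds gives $E^k=O(k^{-c})$.

Clipping and the constraint $Y^k\in\mathcal D$ imply
\[
\langle\tilde q^k,Z^k-Y^k\rangle=M\sum_{j\in\cI}z_j^k\bigl\{[v^k]_j-\re(e^{-i\Theta_k}[Y^k]_j)\bigr\}\ge0 .
\]
Also $\langle\hat q^k,Y^k-Z^k\rangle\ge-\|\hat q^k\|\dist(Z^k,\mathcal D)$, and this distance is $\tO(\omega_k^{1/2})$ by Lemma~\ref{lem:confine}. Thus $\Delta^k=Z^k-Y^k-E^k$ satisfies
\begin{align*}
\|\Delta^{k+1}\|^2&\le\|B_k\Delta^k\|^2-2\langle\tilde q^{k+1}-\hat q^{k+1},\Delta^{k+1}\rangle\\
&\le(1-\varrho\gamma_k/2)\|\Delta^k\|^2+O(k^{-c})(\|q^{k+1}\|+\|\hat q^{k+1}\|).
\end{align*}
Together with \eqref{eq:variation}, this proves that $Z^k-Y^k\to0$ almost surely.

\paragraph{The limiting law.}
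Fix $T>0$, and restart the comparison process from zero at the last $k_0$ with $t_{k_0}\le t_k-T$. At round $k$, the restarted process is within $e^{-\varrho T/2}\|Y^{k_0}\|$ of $Y^k$. On the time scale $t_l$, its driving sums converge in law to $\mathsf B$. This follows from the functional central limit theorem, since $\sum_{k_0\le l<k'}\gamma_le^{2i\Theta_l}\to0$ uniformly in $k'\le k$.

We now use the stability of reflection in a convex set \citep[Section~2]{tanaka1979}. Realize the driving paths so that their uniform distance tends to zero. Monotonicity of the normal cone bounds the squared distance between the solutions by this distance times a factor involving their suprema and total reflection. That factor is tight by \eqref{eq:projected}. The restarted process therefore converges in law to the solution of \eqref{eq:sde} started from zero. Letting $T\to\infty$ shows that $Y^k$, and hence $Z^k$, converges in law to $\mu_\infty$. By rotation invariance, so does $\zeta^k$. Since $r^k/\omega_k=w^k+\tO(\omega_k^{1/4})$, part (ii) follows.

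\paragraph{Time averages.}
Restarting at round $k$ produces a process independent of $Y^k$. The contraction and the moment bounds thus give
\[
|\operatorname{Cov}(\Phi_j(Y^k),\Phi_j(Y^l))|\le Ce^{-\varrho|t_l-t_k|/2}.
\]
So $\sum_{k<K}\gamma_k\Phi_j(Y^k)$ has variance $O(t_K)$. Apply Chebyshev's inequality and the Borel--Cantelli lemma at the indices where $t_K$ first exceeds $n^2$, and interpolate using $\Phi_j(Y^k)=\tO(1)$. Since $\E\Phi_j(Y^k)\to\int\Phi_j\,d\mu_\infty$, the weighted averages converge almost surely to this integral. The estimate for $\Delta^k$ gives $Z^k-Y^k=O(k^{-c})$ for some $c>0$, so also
\begin{equation}
t_K^{-1}\sum_{k<K}\gamma_k\Phi_j(Z^k)\longrightarrow\int\Phi_j\,d\mu_\infty\quad\text{almost surely}.
\label{eq:lln}
\end{equation}

Take squared moduli in coordinate $j$ of \eqref{eq:rotation}, now using $q^k=\tO(\omega_k^{5/4})$:
\[
R_{k+1}^2+2az_{k+1}=R_k^2-2\omega_kw_k[\xi^k]_j/\varrho+\omega_k^2\xi_k^2-2\gamma_kw_k[Aw^k+\psi^k]_j+o(\gamma_k).
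\]
Here $2w_k[Aw^k]_j=\Phi_j(Z^k)-\re(e^{-2i\Theta_k}[Z^k]_j[AZ^k]_j)$. Sum over $k<K$ and divide by $t_K$. The martingale terms vanish by \eqref{eq:noise} on dyadic blocks. The oscillating terms, including $w_k[\psi^k]_j$, vanish by \eqref{eq:averaging}. Since $\E\omega_k^2\xi_k^2=\gamma_k\sigma_j^2/(M^2\varrho)$, equations \eqref{eq:lln} and \eqref{eq:balance} give \eqref{eq:mass}.

In particular, there are infinitely many contacts. After each late one, \eqref{eq:slow} shows that $\zeta_k$ makes a full turn with modulus $a+o(1)$. Since $\limsup R_k\le a$, the cluster set of $v_k$ is $[-a,a]$. This proves (iii). \qed

\section{Proofs for the selection results}\label{app:selection}
Fix $j\in\cI$ and keep the scalar notation of Appendix~\ref{app:multiplier}. Equation~\eqref{eq:mass} gives the total clipped amount. We convert it into a count by studying one turn at a time.

\subsection{One-cycle estimates}
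Let $\vartheta_k=\omega_k^{1/5}$ and fix a large deterministic $T_0$. Define stopping times
\begin{align*}
T_n'&=T_n+\lfloor(2\pi-3\vartheta_{T_n})/\omega_{T_n}\rfloor,\\
T_{n+1}&=\min\{k\ge T_n':R_k\ge a/2,\ -2\vartheta_k\le\arg\zeta_k\le-\vartheta_k\}.
\end{align*}
They are finite, because by \eqref{eq:slow} each late contact is followed by a visit to this sector. Cycle $n$ is the interval $(T_n,T_{n+1}]$. Within it, write $\omega=\omega_{T_n}$ and $\vartheta=\vartheta_{T_n}$, and interpret $\tO$ with $k=T_n$. Set
\[
s_n=2a\varsigma\sqrt{\pi\omega},\qquad W_n=\frac{(a^2-R_{T_n}^2)^+}{s_n},\qquad
X_n=\frac{2a\omega}{s_n}\sum_{k=T_n}^{T_n'-1}\sin\{\omega(k-T_n)\}\,\xi_k .
\]
Given $\mathcal F_{T_n}$, the variable $X_n$ is a sum of $O(1/\omega)$ independent centered terms of size $O(\omega^{1/2})$, with variance $1+O(\omega^{3/5})$. It is therefore uniformly sub-Gaussian. By the Berry--Esseen bound in the Wasserstein-1 metric, its conditional law is within $O(\omega^{1/2})$ of the standard normal law. Also $X_n=O(\sqrt{\log T_n})$ almost surely, so $e^{b|X_n|}=\tO(1)$ for every $b>0$.

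Define the overshoot, the normalized clipped amount, and the normalized count by
\[
\Omega_n=(X_n-W_n)^+,\qquad Q_n=\frac{2a}{s_n}\sum_{T_n<k\le T_{n+1}}z_k,\qquad
P_n=\frac{a\omega}{\sqrt{s_n}}\{N_j(T_{n+1})-N_j(T_n)\}.
\]
Call the cycle \emph{near} if $W_n\le\omega^{-1/10}$, and \emph{far} otherwise.

\begin{lemma}[Reduction to a reflected random walk]\label{lem:cycle}
For large $n$, a far cycle has $P_n=Q_n=\Omega_n=0$ and $W_{n+1}\ge\omega^{-1/10}/2$. A near cycle has
\begin{equation}
W_{n+1}=(W_n-X_n)^++\tO(\omega^{1/5}),\quad Q_n=\Omega_n+\tO(\omega^{1/5}),\quad P_n=\sqrt{\Omega_n}+\tO(\omega^{1/10}).
\label{eq:cycle}
\end{equation}
Moreover, $P_n=Q_n=\Omega_n=0$ whenever $W_n>X_n+1$.
\end{lemma}
\begin{proof}
\emph{Far cycles.} Suppose $R_k\ge3a/4$ at some $k$ in cycle $n$. By \eqref{eq:slow}, the sector is visited at some $l\in[k-7/\omega_k,k)$. Since $l<T_{n+1}$, necessarily $l<T_n'$. Hence $k-T_n=O(1/\omega_k)$ and $R_{T_n}=R_k+\tO(\omega^{1/2})$. A contact in the cycle would thus give $W_n=\tO(1)$. Likewise, $W_{n+1}<\omega^{-1/10}/2$ would give $W_n\le\omega^{-1/10}/2+\tO(1)$. Neither is possible in a late far cycle. Finally, $\Omega_n=0$ because $X_n=\tO(1)$.

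\emph{Energy at the cycle endpoints.} In the $3\vartheta/\omega$ rounds before $T_n$, equation~\eqref{eq:slow} shows that $\arg\zeta_k=O(\vartheta)$ and that $w_k$ changes sign. At the sign change, $w_k=\tO(\omega)$ and $0<v_k\le a$. Sum \eqref{eq:energy} from there to $T_n$, applying \eqref{eq:noise} to $\omega_kw_k\xi_k\mathbf 1\{|w_k|\le C\vartheta_k\}$. This gives $R_{T_n}^2\le a^2+\tO(\omega^{4/5})$. Equivalently, for all large $n$,
\begin{equation}
R_{T_n}^2=a^2-s_nW_n+\tO(\omega^{4/5}).
\label{eq:endpoint}
\end{equation}

\emph{Energy during a near cycle.} Here $R_{T_n}=a+O(\omega^{2/5})$, and \eqref{eq:slow} gives
\[
\zeta_k=e^{-i\omega(k-T_n)}\zeta_{T_n}+\tO(\omega^{1/2}),\qquad 0\le k-T_n\le7/\omega .
\]
On $[T_n,T_n']$ the argument stays at least $\vartheta/2$ away from $2\pi\mathbb Z$, so \eqref{eq:contact} rules out contacts. Also $w_k=-a\sin\{\omega(k-T_n)\}+O(\vartheta)$ there. The remaining interval $[T_n',T_{n+1}]$ has at most $4\vartheta/\omega$ rounds, and on it $w_k=O(\vartheta)$ and $v_k=a+O(\vartheta^2)$.

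In the sum of \eqref{eq:energy}, replace the coefficient $\omega_kw_k$ by $-a\omega\sin\{\omega(k-T_n)\}$ before $T_n'$ and by zero afterwards. The changes, restricted to near cycles, are adapted and $O(\omega^{6/5})$. By \eqref{eq:noise} they alter the sum by $\tO(\omega^{7/10})$. With \eqref{eq:endpoint}, this gives
\begin{equation}
R_k^2+2a\sum_{T_n<l\le k}z_l=a^2+s_n(X_n-W_n)+\tO(\omega^{7/10}),\qquad T_n'\le k\le T_{n+1}.
\label{eq:passage}
\end{equation}
Take $k=T_{n+1}$, and use \eqref{eq:endpoint} and $s_{n+1}/s_n=1+O(\omega)$. Then
\[
Q_n-W_{n+1}=X_n-W_n+\tO(\omega^{1/5}).
\]
If the cycle has no contact, then $Q_n=0$. If it has one, compare \eqref{eq:passage} at the last contact, where $R_k\ge a$, and at $T_{n+1}$. This gives $W_{n+1}=\tO(\omega^{1/5})$. Since $Q_n$ and $W_{n+1}$ are nonnegative, the first two formulas of \eqref{eq:cycle} follow in both cases. We also see that a contact requires $W_n\le X_n+1$.

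\emph{The count.} If there is no contact, then $\Omega_n=\tO(\omega^{1/5})$, and the formula for $P_n$ holds. Otherwise, let $k_1$ be the first contact. Equations \eqref{eq:passage} and \eqref{eq:contact} give $w_{k_1}^2=s_n\Omega_n+\tO(\omega^{7/10})$ and $w_{k_1}\ge-\tO(\omega)$. Hence $w_{k_1}=\sqrt{s_n\Omega_n}+\tO(\omega^{7/20})$. Summing the imaginary part of \eqref{eq:scalar} gives
\[
w_k=w_{k_1}-a\omega(k-k_1)+\tO(\omega^{3/5}),\qquad k_1\le k\le T_{n+1}.
\]
By the real part of \eqref{eq:scalar}, a contact with $w_k\ge\omega^{1/2}$ is followed by another contact. By \eqref{eq:contact}, no contact has $w_k\le-\omega^{1/2}$, and this inequality holds at $T_{n+1}$. The number of contacts is therefore $\{w_{k_1}+O(\omega^{1/2})\}/(a\omega)$. This is the formula for $P_n$.
\end{proof}

\subsection{Gaussian overshoots}
For $w\ge0$, let $\Lambda_w$ be the overshoot of a standard Gaussian random walk when it first exceeds $w$. Thus $\Lambda_0=\Lambda$. We use two classical facts. First, a random walk with symmetric continuous increments of variance one has mean ladder height $1/\sqrt2$ \citep{spitzer1960}. Second, consider a proper renewal equation whose step law has a density and an exponential moment. If the forcing term is $O(e^{-w})$, the locally bounded solution converges exponentially fast at infinity \citep[Chapter~VII]{stone1965,asmussen2003}.

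Put $\phi(t)=\sqrt t-\sqrt2\,\kappa t$, so that $\E\phi(\Lambda)=0$. Define $\Psi(w)=\E\phi(\Lambda_w)$ for $w\ge0$, and $\Psi(w)=\phi(-w)$ for $w<0$.

\begin{lemma}[A harmonic function]\label{lem:harmonic}
For a standard normal variable $X$, $w\ge0$, and $x\in\R$,
\[
\Psi(w)=\E\Psi(w-X),\qquad \Psi(w-x)=\Psi((w-x)^+)+\phi((x-w)^+).
\]
The function $\Psi$ is bounded and Lipschitz on $[0,\infty)$. There are $b_0>0$ and $\Psi_\infty$ such that $|\Psi(w)-\Psi_\infty|\le Ce^{-b_0w}$ for all $w\in\R$.
\end{lemma}
\begin{proof}
Conditioning on the first step gives the first identity, and $\Psi(0)=\phi(0)=0$ gives the second. The law of $\Lambda_w$ is a mixture of the laws of $X-y$ given $X>y$, with $y\ge0$. Hence it has a density and, by log-concavity, is stochastically smaller than $|X|$. Thus $\Psi$ is bounded on $[0,\infty)$, and so is its derivative $-\E[X\Psi(w-X)]$. Conditioning on the first ladder height gives
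\[
\Psi(w)=\E[\phi(\Lambda-w);\Lambda>w]+\E[\Psi(w-\Lambda);\Lambda\le w],\qquad w\ge0 .
\]
The renewal theorem quoted above gives the exponential bound for $w\ge0$. For $w<0$ it follows from the linear growth of $\phi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
For $K\le K'\le2K$, let $\sum^*$ denote summation over cycles with $K<T_n\le K'$, and put $\mathcal N_K=K\omega_K^{3/2}$. There are at most $CK\omega_K$ such cycles, and \eqref{eq:mass} gives $\sum^*Q_n=O(\mathcal N_K)$. Write $\E_n$ for expectation given $\mathcal F_{T_n}$. For martingale differences along the cycles with uniformly bounded conditional moments of every order, Burkholder's inequality and the Borel--Cantelli lemma bound $\sum^*$ by
\begin{equation}
\tO(\sqrt{K\omega_K})=\tO(K^{-(1-\nu)/2}\mathcal N_K)=o(\mathcal N_K).
\label{eq:cyclemartingale}
\end{equation}

\paragraph{Few cycles approach the endpoint.}
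Fix $b>0$. We have $e^{-b(W_n-X_n)}\le e^{-b(W_n-X_n)^+}+b\Omega_ne^{b|X_n|}$. Lemma~\ref{lem:cycle} therefore gives
\[
e^{-bW_n}e^{bX_n}\le e^{-bW_{n+1}}+\tO(1)Q_n+\tO(\omega^{1/5})e^{-bW_n}+T_n^{-2},
\]
where the last term covers far cycles. For large $n$, $\E_ne^{bX_n}\ge1+c$. Sum this inequality, use \eqref{eq:cyclemartingale}, and telescope $e^{-bW_{n+1}}-e^{-bW_n}$. After absorbing the third term on the right, we obtain
\begin{equation}
{\sum}^*e^{-bW_n}=\tO(\mathcal N_K).
\label{eq:occupation}
\end{equation}

\paragraph{Comparison of count and clipped amount.}
By Lemma~\ref{lem:harmonic},
\begin{align*}
\phi(\Omega_n)={}&\{\Psi(W_n)-\Psi(W_{n+1})\}+\{\Psi(W_n-X_n)-\E_n\Psi(W_n-X_n)\}\\
&+\{\E_n\Psi(W_n-X_n)-\Psi(W_n)\}+\{\Psi(W_{n+1})-\Psi((W_n-X_n)^+)\}.
\end{align*}
The first term telescopes, and the second is covered by \eqref{eq:cyclemartingale}. On $\R$, we have $|\Psi(w)-\Psi(w')|\le C(|w-w'|+|w-w'|^{1/2})$. The third term is thus $O(\omega^{1/4})$ by harmonicity and the Wasserstein bound. It is also $O(e^{-b_0W_n})$. For near cycles, the fourth term is both $\tO(\omega^{1/5})$ and $\tO(e^{-b_0W_n})$. For far cycles it is $O(T_n^{-2})$.

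Taking geometric means, the last two terms are $\tO(\omega^{1/10})e^{-b_0W_n/2}+O(T_n^{-2})$. By \eqref{eq:occupation}, $\sum^*\phi(\Omega_n)=o(\mathcal N_K)$. The errors for $P_n$ and $Q_n$ in \eqref{eq:cycle} vanish unless $W_n\le X_n+1$, so they are $\tO(\omega^{1/10})e^{-W_n}$. Another application of \eqref{eq:occupation} gives
\begin{equation}
{\sum}^*P_n=\sqrt2\,\kappa\,{\sum}^*Q_n+o(\mathcal N_K).
\label{eq:ratio}
\end{equation}

\paragraph{The constant.}
Fix a small rational $\iota>0$, take $K'=\lfloor(1+\iota)K\rfloor$, and put $s=2a\varsigma\sqrt{\pi\omega_K}$. On this window, $\omega_{T_n}/\omega_K$ and $s_n/s$ are $1+O(\iota)$. The two cycles that cross its ends have $P_n,Q_n=\tO(1)$ and are negligible. By \eqref{eq:ratio} and \eqref{eq:mass},
\[
N_j(K')-N_j(K)=\{1+O(\iota)+o(1)\}\,\frac{\sqrt s}{a\omega_K}\cdot\sqrt2\,\kappa\cdot\frac{2a}{s}\cdot\ell_j\gamma_K(K'-K).
\]
Substitute $\gamma_K=\omega_K^2/\varrho$ and $a\varsigma=\delta_j\sigma_j/(M\varrho)^2$. The product after the braces becomes $\Gamma_j\omega_K^{3/4}(K'-K)$. Summing over consecutive windows and letting $\iota\downarrow0$ proves \eqref{eq:main}.

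Since $S\subseteq\supp z^k$ eventually, the number of wrong supports lies between $\max_{j\in\cI}N_j(K)$ and $\sum_{j\in\cI}N_j(K)+O(1)$. Finally, a contact requires $|[v^k]_j|\ge a_j$. The closed set $\{|\re[Y]_j|\ge a_j\}$ has $\mu_\infty$-measure zero by rotation invariance, so Theorem~\ref{thm:multiplier}(ii) gives $\mathbb P(z_j^k\ne0)\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:threshold}}
Lemma~\ref{lem:confine} gives $z_j^k=\tO(\eta_k^{5/8})$ for $j\in\cI$, while $z_j^k\to z_j^\star\ne0$ for $j\in S$. This proves the first claim. If $z_j^k=o(\eta_k^{5/8})$ for some $j\in\cI$, Theorem~\ref{thm:main} would give $\sum_{K<k\le2K}|z_j^k|=o(K\eta_K)$, contrary to \eqref{eq:mass}. Hence $\limsup|z_j^k|/\eta_k^{5/8}>0$, which proves the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:average}}
For $j\in\cI$, late nonzero values of $z_j^k$ have the sign of $\chi_j$ by \eqref{eq:contact}. Summation by parts in \eqref{eq:mass} gives
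\[
\sum_{k\le K}\eta_k|z_j^k|\sim\ell_j\eta_*^2\log K .
\]
Since $\sum_{k\le K}\eta_k\sim2\eta_*\sqrt K$, the formula for $\bar z_j^K$ follows.

It remains to control the active coordinates. Let $y^K=\sum_{k\le K}\gamma_k(z^k-z^\star)$. Summation by parts gives $\sum_{k\le K}\gamma_kr^k=\tO(1)$. Applying $I-\Pi$ to \eqref{eq:primal}, summing, and using \eqref{eq:noise} on dyadic blocks gives $(I-\Pi)H\sum_{k\le K}\gamma_kh^k=\tO(1)$. Hence the entries of $J^{\mathsf T}HJy^K$ indexed by $S$ are $\tO(1)$. The entries of $y^K$ indexed by $\cI$ are $O(\log K)$, and the $S\times S$ block is invertible. Thus $y^K=\tO(1)$.

Because $\eta_k-\gamma_k=O(1/k)$, it follows that $\bar z^K-z^\star=\tO(K^{-1/2})$. In \eqref{eq:expansion}, the quadratic term is therefore $\tO(1/K)$, and the remaining term eventually equals $\sum_{j\in\cI}\delta_j|\bar z_j^K|$. \qed

\begin{thebibliography}{99}
\small
\bibitem[Asmussen(2003)]{asmussen2003} Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd ed. Springer.
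\bibitem[Bensoussan et~al.(2012)]{bensoussan2012} Bensoussan, A., Mertz, L., Yam, S.C.P. (2012). Long cycle behavior of the plastic deformation of an elasto-perfectly-plastic oscillator with noise. \emph{C. R. Math.} 350, 853--859.
\bibitem[Bensoussan and Turi(2008)]{bensoussan2008} Bensoussan, A., Turi, J. (2008). Degenerate Dirichlet problems related to the invariant measure of elasto-plastic oscillators. \emph{Appl. Math. Optim.} 58.
\bibitem[Duchi and Ruan(2021)]{duchi2021} Duchi, J.C., Ruan, F. (2021). Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.} 49.
\bibitem[Karnopp and Scharton(1966)]{karnopp1966} Karnopp, D., Scharton, T.D. (1966). Plastic deformation in random vibration. \emph{J. Acoust. Soc. Am.} 39.
\bibitem[Khasminskii(1968)]{khasminskii1968} Khasminskii, R.Z. (1968). On the principle of averaging for It\^o's stochastic differential equations. \emph{Kybernetika} 4.
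\bibitem[Koenker and Bassett(1978)]{koenker1978} Koenker, R., Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46.
\bibitem[Lee and Wright(2012)]{lee2012} Lee, S., Wright, S.J. (2012). Manifold identification in dual averaging for regularized stochastic online learning. \emph{J. Mach. Learn. Res.} 13.
\bibitem[Liang et~al.(2017)]{liang2017} Liang, J., Fadili, J., Peyr\'e, G. (2017). Local convergence properties of Douglas--Rachford and alternating direction method of multipliers. \emph{J. Optim. Theory Appl.} 172.
\bibitem[Liang and Wu(2026)]{liangwu2026} Liang, R., Wu, X. (2026). Distributed stochastic smoothing ADMM for penalized quantile regression. arXiv:2608.09220.
\bibitem[Mel'nikov and Meshkov(1986)]{melnikov1986} Mel'nikov, V.I., Meshkov, S.V. (1986). Theory of activated rate processes: exact solution of the Kramers problem. \emph{J. Chem. Phys.} 85.
\bibitem[Ouyang et~al.(2013)]{ouyang2013} Ouyang, H., He, N., Tran, L., Gray, A. (2013). Stochastic alternating direction method of multipliers. \emph{Proc. ICML}, 80--88.
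\bibitem[Poon et~al.(2018)]{poon2018} Poon, C., Liang, J., Sch\"onlieb, C.-B. (2018). Local convergence properties of SAGA/Prox-SVRG and acceleration. arXiv:1802.02554.
\bibitem[Qin and Liang(2025)]{qin2025} Qin, Z., Liang, J. (2025). Partial smoothness, subdifferentials and set-valued operators. arXiv:2501.15540.
\bibitem[Qiu et~al.(2023)]{qiu2023} Qiu, J., Jiang, L., Milzarek, A. (2023). A normal map-based proximal stochastic gradient method: convergence and identification properties. arXiv:2305.05828.
\bibitem[Spitzer(1960)]{spitzer1960} Spitzer, F. (1960). A Tauberian theorem and its probability interpretation. \emph{Trans. Amer. Math. Soc.} 94.
\bibitem[Stone(1965)]{stone1965} Stone, C. (1965). On moment generating functions and renewal theory. \emph{Ann. Math. Statist.} 36.
\bibitem[Tanaka(1979)]{tanaka1979} Tanaka, H. (1979). Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9.
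\bibitem[Tibshirani(1996)]{tibshirani1996} Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. B} 58.
\bibitem[Zhou et~al.(2020)]{zhou2020} Zhou, X., Yuan, H., Li, C.J., Sun, Q. (2020). Stochastic modified equations for continuous limit of stochastic ADMM. arXiv:2003.03532.
\end{thebibliography}

\end{document}
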